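# Limit Law of Oja's Subspace Algorithm with Singular Covariance and White Rounding Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the rank $r$ of the input covariance is smaller than the number $p$ of neurons, Oja's subspace algorithm leaves one block of its weights unadapted. Rounding errors might be expected to accumulate there, as they do in the LMS algorithm. We show that bounded white errors of size $\varepsilon$ instead generate their own leakage. As $\varepsilon\to0$, the block becomes Gaussian with independent entries of variance $1/r$. This law does not depend on the step size, the input distribution, or the rank of the initial matrix. It is proved for bounded i.i.d. inputs, under explicit bounds on the step size and the initial norm, at times $\varepsilon^{-2}\ll t\le e^{o(1/\varepsilon)}$. The batch algorithm needs no upper limit on $t$. We also obtain a condition-number-free moment bound for the batch algorithm, the correction due to a weak noise floor, and a blow-up threshold $p=2r+2$ for the batch algorithm with dead inputs and row-scaled errors.**

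***Index Terms*—Finite precision, leakage, principal component extraction, weight drift.**

## I. Introduction

Adaptive estimators of principal components are meant to run for a long time in finite precision. The number of components in the data is seldom known in advance, so a network may have more neurons than it needs. This paper determines what the surplus does in the long run.

With a rounding error after each update, Oja's subspace algorithm [1] reads

$$M_t'=M_t+\gamma(I-M_tM_t^T)C_tM_t,\qquad M_{t+1}=M_t'+\varepsilon E_t. \tag{1}$$

Here $M_t$ is the $n\times p$ weight matrix and $\gamma$ is a fixed step size. The *online* algorithm uses $C_t=x_tx_t^T$. The *batch* algorithm uses $C_t=C=\mathbb E\,xx^T$. Let $r$ be the rank of $C$.

Yan, Helmke, and Moore [2] analyzed the associated differential equation globally. Chen, Hua, and Yan [3] extended the analysis to singular covariances and rank-deficient initial matrices, and nonsymmetric matrices are treated in [4]. Karhunen [5] gave step-size conditions for boundedness in exact arithmetic.

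Two observations in [3] are our starting point. First, when $p>r$, part of the initial matrix can survive forever in the null space of $C$. Second, in simulations, rounding errors restored a rank-deficient matrix to full rank, so that the initial matrix ceased to matter. All those simulations have $p\le r$. *What do rounding errors do when $p>r$?*

Experience with adaptive filters suggests overflow. In the LMS algorithm, white errors give each null-space coordinate the variance $\varepsilon^2t$. The classical remedy for such drift is to add a leakage term [6], [7].

That noise can induce a second-order drift along a manifold of equilibria is a known principle [8], [9]. Those limit theorems concern bounded intervals of slow time and do not decide long-run boundedness. Pashakhanloo [10] computed the rotational diffusion that weight noise causes in Oja's network, assuming a gap after the $p$th eigenvalue, which excludes $p>r$.

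In continuous time, $MM^T$ is a Riccati diffusion of the kind studied by Bishop and Del Moral [11]. Their time-uniform bounds assume detectability, which here fails exactly when $C$ is singular. The effect found below is akin to the loss of spread observed in small ensemble Kalman filters [12]. The effect of a single stochastic rounding on small singular values is studied in [13]. We know of no earlier result on the long-run law of (1) when $p>r$.

We address three matters:

1) the limit law of the weights under white rounding errors, and the rate at which it is approached;
2) the persistence of the effect when the covariance is not exactly singular;
3) its failure when the errors scale with the weights.

Section II represents the iterates in a moving frame. Section III proves the main theorem and states three complements. Section IV gives examples, and Section V concludes. The remaining proofs are in the Appendix.

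## II. Representation of Solutions

Let $\mathcal F_t$ be the history before $C_t$ is drawn. Write $\mathbb E'$ for expectation given $\mathcal F_t$ and $C_t$. The matrix $M_0$ is nonrandom. Unless stated otherwise, $1\le r<p\le n$ and the following hold.

**(A1)** The matrices $C_t\succeq0$ are identically distributed with mean $C$, each is independent of $\mathcal F_t$, and $\gamma\|C_t\|\le1/4$.

**(A2)** Under $\mathbb E'$, the entries of $E_t$ are centered and uncorrelated, with unit variance. Also $\|E_t\|_F\le b$.

A real quantizer satisfies (A2) exactly. Add to each entry two independent variables uniform on $[-\delta/2,\delta/2]$, and round to the nearest multiple of $\delta$. The total error has mean zero and variance $\delta^2/4$, whatever the entry [14]. Thus $\varepsilon=\delta/2$ and $b=3\sqrt{np}$. Undithered rounding need not satisfy (A2).

Write $C=U\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)U^T$ with $U$ orthogonal and $\lambda_1\ge\dots\ge\lambda_r>0$. Every $C_t$ vanishes on $\ker C$ almost surely. Splitting after the $r$th row, put

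$$W_t=U^TM_t=\begin{bmatrix}X_t\\Y_t\end{bmatrix},\quad U^TE_t=\begin{bmatrix}F_t\\H_t\end{bmatrix},\quad \gamma U^TC_tU=\begin{bmatrix}S_t&0\\0&0\end{bmatrix}.$$

This change of coordinates preserves (A2). We often drop $t$, using a prime for the value after learning and a plus for the value at $t+1$. The learning step is

$$X'=X+(I-XX^T)SX,\qquad Y'=Y(I-X^TSX). \tag{2}$$

The following notation is used throughout.

- $q=p-r$, $\mu=\gamma\lambda_r$, and $\rho=\varepsilon/\sqrt\mu$. Thus $\mathbb ES\succeq\mu I$ and $\varepsilon\le\rho$.
- $\|\cdot\|$ is the spectral norm, and $s_1(X)\ge\dots\ge s_r(X)$ are the singular values of $X$.
- $G=XX^T$ and $\Phi(X)=\operatorname{tr}G-\log\det G-r\ge0$.
- $Q(M)$ is the positive part of the symmetric matrix $M^TM-2I$, and $P(M)=\|Q(M)\|_F^2$.
- $\mathbb E[V;\mathcal E]$ is the expectation of $V$ times the indicator of $\mathcal E$.
- $c$ and $\kappa$ are positive constants that may change from line to line. An $O(\cdot)$ bound has a nonrandom constant.

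When $X$ has rank $r$, let $B=X^TG^{-1/2}$, and let the $q$ columns of $N$ be an orthonormal basis of $\ker X$. Then

$$W=\begin{bmatrix}G^{1/2}&0\\A&Z\end{bmatrix}R,\qquad A=YB,\quad Z=YN,\quad R=[B\ \ N]^T. \tag{3}$$

This is the block Gram–Schmidt decomposition of the rows on which [3] is built. In this notation, the first observation above takes the following form, quoted only for comparison.

*Theorem A ([3, Remark 1]):* If $X_0$ has rank $r$, the solution of $\dot M=(I-MM^T)CM$ satisfies $WW^T\to\operatorname{diag}(I_r,Z_0Z_0^T)$.

The function $P(M)$ is the squared distance from $M^TM$ to the convex set $\{K:K\preceq2I\}$. Hence, with $D=M_2^TM_2-M_1^TM_1$,

$$|P(M_2)-P(M_1)-2\langle Q(M_1),D\rangle|\le\|D\|_F^2,\qquad \|Q(M_2)-Q(M_1)\|_F\le\|D\|_F. \tag{4}$$

*Lemma 1:* Let $S\succeq0$ and $M'=M+(I-MM^T)SM$.

a) If $\|S\|\le2$ and $\|M^TSM\|\le1$, then $P(M')\le P(M)-\|S^{1/2}MQ(M)\|_F^2$.

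b) Let $M=X$ be $r\times p$, with $\|X\|^2\le3$ and $\|S\|\le1/4$. Then $\ker X'=\ker X$ and
$$\min\{s_i(X),\tfrac12\}\le s_i(X')\le\tfrac32s_i(X).$$
If $X$ has rank $r$, then also $\Phi(X')\le\Phi(X)-\frac34\|S^{1/2}(I-G)\|_F^2$.

The next lemma adapts the exponential drift method [15].

*Lemma 2:* Let $\sigma$ be a stopping time and $0<c_0\le1\le\kappa_0$. Let $V_t,V_t'\ge0$ be determined before and after the learning step, respectively, with $V_0$ nonrandom. Suppose that for $t<\sigma$,

$$\begin{gathered}V_t'\le V_t,\qquad \mathbb E[V_t'\mid\mathcal F_t]\le(1-c_0\mu)V_t,\\ |V_{t+1}-V_t'|\le\kappa_0\varepsilon(\sqrt{V_t'}+\varepsilon),\qquad \mathbb E'V_{t+1}\le V_t'+\kappa_0\varepsilon^2.\end{gathered} \tag{5}$$

Then the following hold, with constants depending only on $c_0,\kappa_0$.

a) $\mathbb E[V_t^2;t\le\sigma]\le e^{-c\mu t}V_0^2+\kappa\rho^4$.

b) For $v>V_0$, $\ \Pr(\max_{j\le t\wedge\sigma}V_j\ge v)\le\kappa(1+\mu t)e^{-c(\sqrt v-\sqrt{V_0})/\rho}$.

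c) If $V_t'\le(1-c_0\mu)V_t$ surely for $t<\sigma$, then $\sqrt{V_t}\le e^{-c\mu t}\sqrt{V_0}+\kappa\varepsilon/\mu$ for $t\le\sigma$.

The leakage appears in an exact recursion for $Z$.

*Theorem 1:* Let $X$ have rank $r$, with $\|X\|^2\le3$. The learning step preserves $\ker X$, gives $Y'N=Z$, and satisfies

$$\|A'\|_F^2\le\|A\|_F^2-\|S^{1/2}G^{1/2}A^T\|_F^2. \tag{6}$$

If $X^+B'$ is invertible, put

$$L=\varepsilon(X^+B')^{-1}FN,\qquad T=(I+L^TL)^{-1/2},\qquad N^+=(N-B'L)T. \tag{7}$$

Then $N^+$ is an orthonormal basis of $\ker X^+$, and

$$Z^+=\big[Z+\varepsilon HN-(A'+\varepsilon HB')L\big]T. \tag{8}$$

*Proof:* See the Appendix, where both lemmas are also proved. □

Thus $H$ feeds $Z$, while $F$ tilts the kernel and shrinks $Z$ by the factor $T$. Both effects on $\|Z\|_F^2$ have mean of order $\varepsilon^2$, so their balance does not involve $\varepsilon$.

## III. Main Results

*Main Theorem:* Assume (A1), (A2), $1\le r<p\le n$, and $\|X_0\|\le\sqrt2$.

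a) Let $X_0$ have rank $r$. There are $c,\kappa>0$, depending only on $n,p,b$ and upper bounds for $\Phi(X_0)$ and $\|Y_0\|$, with the following property. If $\rho\le c$, there are a stopping time $\sigma$, orthogonal matrices $R_t$, and $(n-r)\times q$ matrices $\Xi_t$ satisfying (A2), such that the process

$$\hat Z_{t+1}=\sqrt{1-r\varepsilon^2}\,\hat Z_t+\varepsilon\Xi_t,\qquad \hat Z_0=Z_0, \tag{9}$$

satisfies, for every $t\ge0$,

$$\mathbb E\left[\Big\|W_t-\begin{bmatrix}I_r&0\\0&\hat Z_t\end{bmatrix}R_t\Big\|_F^2;\ t<\sigma\right]\le\kappa(\rho^2+e^{-c\mu t}), \tag{10}$$

$$\Pr(\sigma\le t)\le\kappa(1+\mu t)e^{-c/\rho}. \tag{11}$$

For the batch algorithm with $\varepsilon\le c\mu$, we have $\sigma=\infty$.

b) Let $X_0$ have any rank. Fix $M_0$, $\gamma$, $b$, and the input law. Let $\varepsilon\to0$ and $\varepsilon^2t\to\infty$. Except for the batch algorithm, assume also that $\varepsilon\log t\to0$. Then, in distribution,

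$$W_tW_t^T\Longrightarrow\begin{bmatrix}I_r&0\\0&\frac1r\Gamma\Gamma^T\end{bmatrix}, \tag{12}$$

where $\Gamma$ is an $(n-r)\times(p-r)$ matrix of independent standard normal variables.

*Proof:* We prove a) under the weaker hypothesis $P(X_0)\le1/2$, which will be needed in Step 5.

*Step 1: The block $G$.* Let $\sigma$ be the first time that $P(X_t)>1$ or $\Phi(X_t)>\Phi(X_0)+1$. For $t<\sigma$, Lemma 1 shows that $G$ and $G'$ lie between $cI$ and $3I$. On this set $\Phi$ is comparable to $\|I-G\|_F^2$, and its gradient is $O(\sqrt\Phi)$.

Both $P(X_t)$ and $\Phi(X_t)$ satisfy (5). The first line of (5) follows from Lemma 1, $\mathbb ES\succeq\mu I$, and $\|XQ(X)\|_F^2\ge2P(X)$. The second follows from (4) and Taylor's formula. Lemma 2 now gives (11), the assertion $\sigma=\infty$ in the batch case, and

$$\mathbb E[\Phi(X_t)^2;t<\sigma]\le\kappa(\rho^4+e^{-c\mu t}). \tag{13}$$

For small $\varepsilon$ and $t<\sigma$, the matrix $X^+B'=G'^{1/2}+\varepsilon FB'$ is invertible. Define $N_t$ by (7) up to time $\sigma$, and keep it constant afterward. Take $R_t$ from (3), likewise frozen at $\sigma$, and put $\Xi_t=H_tN_t$. This matrix satisfies (A2) because $N_t$ is $\mathcal F_t$-measurable and has orthonormal columns.

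*Step 2: The block $A$.* The function $\|A\|_F^2=\operatorname{tr}(YX^TG^{-1}XY^T)$ of $W$ has second derivatives $O(1+\|Y\|_F^2)$ near $W'$. Hence

$$\mathbb E'\|A^+\|_F^2\le\|A'\|_F^2+\kappa\varepsilon^2(1+\|A\|_F^2+\|Z\|_F^2).$$

Put $a_t=\mathbb E[\|A_t\|_F^2;t<\sigma]$. By (6) and $\varepsilon^2=\rho^2\mu$, for small $\rho$,

$$a_{t+1}\le(1-c\mu)a_t+\kappa\varepsilon^2\,\mathbb E[1+\|Z_t\|_F^2;t<\sigma]. \tag{14}$$

The estimates (11), (13), and (14) use only that the errors are bounded and have conditional mean $O(\varepsilon)$.

*Step 3: The block $Z$.* Let $t<\sigma$, $\alpha=\sqrt{1-r\varepsilon^2}$, and $d=\|I-G'\|+\varepsilon$. From (7) and (A2),

$$L=\varepsilon G'^{-1/2}FN+O(\varepsilon^2),\qquad \mathbb E'L^TL=\varepsilon^2\operatorname{tr}(G'^{-1})I_q+O(\varepsilon^3).$$

The trace equals $r+O(d)$ and is at least $1/3$. Therefore

$$T=I+O(\varepsilon^2),\qquad \mathbb E'T=\alpha I+O(\varepsilon^2d),\qquad \mathbb E'T^2\preceq(1-\varepsilon^2/4)I. \tag{15}$$

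Write (8) as $Z^+=ZT+\varepsilon\Xi+\Omega$. Then

$$\Omega=-\varepsilon(A'+\varepsilon HB')G'^{-1/2}FN+O\big(\varepsilon^2(\|A\|_F+\varepsilon)\big). \tag{16}$$

The first term has conditional mean zero, since $F$ is centered and uncorrelated with $H$.

The difference $\Delta=Z-\hat Z$ obeys $\Delta^+=\Delta T+\Theta$, where $\Theta=\hat Z(T-\alpha I)+\Omega$. Put $\omega=d(1+\|\hat Z\|_F)+\|A\|_F$. By (15) and (16), $\Theta=O(\varepsilon\omega)$ and $\mathbb E'\Theta=O(\varepsilon^2\omega)$. Expanding the square gives

$$\begin{aligned}\mathbb E'\|\Delta^+\|_F^2&\le(1-\varepsilon^2/4)\|\Delta\|_F^2+\kappa\varepsilon^2\omega\|\Delta\|_F+\kappa\varepsilon^2\omega^2\\&\le(1-\varepsilon^2/8)\|\Delta\|_F^2+\kappa\varepsilon^2\omega^2.\end{aligned}$$

Next,

$$\hat Z_t=\alpha^tZ_0+\varepsilon\sum_{j<t}\alpha^{t-1-j}\Xi_j,\qquad \varepsilon^2\sum_{j<t}\alpha^{2j}=\frac{1-\alpha^{2t}}r. \tag{17}$$

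Azuma's inequality therefore gives $\mathbb E\|\hat Z_t\|_F^4\le\kappa$ for all $t$. Also $d^2\le\kappa(\Phi(X_t)+\varepsilon^2)$. Put $e_t=\mathbb E[\|\Delta_t\|_F^2;t<\sigma]$. From (13), (14), and the Cauchy–Schwarz inequality,

$$\begin{aligned}a_{t+1}&\le(1-c\mu)a_t+\kappa\varepsilon^2(1+e_t),\\ e_{t+1}&\le(1-\varepsilon^2/8)e_t+\kappa\varepsilon^2\big(a_t+\rho^2+\exp(-c\mu t)\big).\end{aligned}$$

Let $m=\max_{j\le t}e_j$, which is finite. The first inequality gives $a_j\le a_0\exp(-c\mu j)+\kappa\rho^2(1+m)$ for $j\le t$. Insert this in the second. Since $e_0=0$ and $\varepsilon^2\sum_j\exp(-c\mu j)\le\kappa\rho^2$, we obtain $m\le\kappa\rho^2(1+m)$. For small $\rho$ this gives $m\le\kappa\rho^2$, uniformly in $t$.

By (3), the squared norm in (10) equals $\|G^{1/2}-I\|_F^2+\|A\|_F^2+\|\Delta\|_F^2$. This proves a).

*Step 4: The Gaussian limit.* We use the martingale central limit theorem [16, Cor. 3.1]. If martingale differences are bounded by a number tending to zero, and their conditional variances add up to a nonrandom number tending to $v$, then their sum converges in law to $N(0,v)$.

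Apply this to any linear functional of (17). As $\varepsilon\to0$ and $\varepsilon^2t\to\infty$, it gives $\hat Z_t\Rightarrow\Gamma/\sqrt r$. With (10) and (11), this proves (12) when $X_0$ has rank $r$. The argument applies to arbitrary sequences of error laws and initial matrices with common constants in a), so the convergence is uniform over these.

*Step 5: Restoration of the rank.* Let $s_*=1/(8rp)$ and $\varepsilon b\le s_*/2$. Let $\nu$ be the first time that $s_r(X_t)\ge s_*$ or $P(X_t)>1/2$. Put

$$f(X)=\sum_{i\le r}\big(\tfrac12-s_i(X)\big)_+^2\le r/4.$$

For $t<\nu$, Lemma 1b) gives $f(X')\le f(X)$ and $s_r(X')\le3s_*/2$.

Write a singular value decomposition $X'=\sum_{i\le r}s_iu_iv_i^T$. Since $p>r$, there is a unit vector $v_{r+1}$ orthogonal to $v_1,\dots,v_r$. For a unit vector $v$ in the span of $v_r,v_{r+1}$, set

$$X^*(v)=\sum_{i<r}\max\{s_i,\tfrac12\}u_iv_i^T+\tfrac12u_rv^T.$$

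All its singular values are at least $1/2$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so

$$f(X^+)\le\|X^+-X^*(v)\|_F^2=\|X^+-X^*(v_r)\|_F^2-u_r^TX^+(v-v_r).$$

The first term on the right has conditional mean $f(X')+rp\varepsilon^2$.

For the second, let $\xi=u_r^TX^+v_r$ and $\zeta=u_r^TX^+v_{r+1}=\varepsilon u_r^TFv_{r+1}$. Then $\sqrt{\xi^2+\zeta^2}\le2s_*$, and the best $v$ gives

$$u_r^TX^+(v-v_r)=\sqrt{\xi^2+\zeta^2}-\xi\ge\frac{\zeta^2}{4s_*}=2rp\,\zeta^2.$$

Since $\mathbb E'\zeta^2=\varepsilon^2$, we get $\mathbb E'f(X^+)\le f(X)-rp\varepsilon^2$. Optional stopping yields $\mathbb E\nu\le\varepsilon^{-2}$. This has three consequences.

- $\Pr(\nu>t/2)\to0$.
- $\mathbb E\|Y_\nu\|_F^2\le\|Y_0\|_F^2+np$, because learning does not increase $\|Y\|_F$ before $\nu$.
- $\Pr(P(X_\nu)>1/2)\to0$. Indeed, $P(X_0)=0$, and the verification of (5) for $P$ did not use the rank. So Lemma 2b) applies up to time $\varepsilon^{-3}$, and $\Pr(\nu>\varepsilon^{-3})\le\varepsilon$.

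Thus, with probability as close to one as desired, $\nu\le t/2$, $P(X_\nu)\le1/2$, and both $\Phi(X_\nu)$ and $\|Y_\nu\|$ are bounded independently of $\varepsilon$. Condition on $\mathcal F_\nu$ and apply Step 4 from time $\nu$. This proves b). □

*Remark 1:* By (9), each extracted component contributes a weight decay of $\varepsilon^2/2$ per step, to leading order. The block $Z_0$ that survives in Theorem A is forgotten like $e^{-r\varepsilon^2t/2}$. Greater precision delays the appearance of the Gaussian block but does not make it smaller.

*Remark 2:* Part b) confirms, for $p>r$, the observation of [3] that rounding repairs a rank-deficient start. Even $M_0=0$ is allowed. The columns, however, do not become orthonormal.

*Remark 3:* The constants in a) do not depend on $\gamma$ or on the spectrum. These enter only through $\mu=\gamma\lambda_r$.

The leakage can also be seen directly. The output $y=M^Tx$ contains the error $\varepsilon E^Tx$, and the term $-\gamma Myy^T$ squares it. This gives a bound that needs no rank or excitation condition.

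*Theorem 2:* Let $n,p$ be arbitrary. Let $C_t\succeq0$ be any nonrandom sequence with $\gamma\|C_t\|\le1/4$ and $\gamma\operatorname{tr}C_t\ge g>0$. Assume (A2) and $\varepsilon b\le1/4$. Let $\nu$ be the first time that $\gamma\|M_t^TC_tM_t\|>1/2$. Then

$$\sup_t\mathbb E[\|M_t\|^4;t<\nu]\le\kappa(\|M_0\|^4+g^{-2}),$$

where $\kappa$ depends only on $n,p,b$. For the batch algorithm with $\gamma\|M_0^TCM_0\|\le1/2$, we have $\nu=\infty$.

*Proof:* See the Appendix. □

The next result shows how small an eigenvalue must be to count as zero.

*Theorem 3:* In the online algorithm, let $\sqrt\gamma\,U^Tx_t=(\xi_t,\varepsilon\eta_t)$, where $\xi_t\xi_t^T=S_t$ is as before. Let $\eta_t$ be independent of $(\mathcal F_t,\xi_t)$, with a fixed bounded law, mean zero, and covariance $\beta I_{n-r}$. Thus the last $n-r$ eigenvalues are $\beta\varepsilon^2/\gamma$. Assume (A2), $\|X_0\|\le\sqrt2$, and $\operatorname{rank}X_0=r$.

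For fixed $\tau>0$ and $t=\lfloor\tau/\varepsilon^2\rfloor$, as $\varepsilon\to0$ we have $W_tW_t^T\Rightarrow\operatorname{diag}(I_r,Z(\tau)Z(\tau)^T)$, where

$$dZ=\big[\beta(I-ZZ^T)Z-\tfrac r2Z\big]d\tau+d\mathcal B,\qquad Z(0)=Z_0, \tag{18}$$

and $\mathcal B$ is a matrix of independent standard Brownian motions.

*Proof:* See the Appendix. □

*Remark 4:* Equation (18) is a gradient diffusion, with invariant density proportional to

$$\exp\big(-\tfrac r2\|Z\|_F^2-\tfrac\beta2\|I-Z^TZ\|_F^2\big).$$

This is the Gaussian law at $\beta=0$, and it concentrates on orthonormal frames as $\beta\to\infty$. The crossover occurs at eigenvalues of order $\varepsilon^2/\gamma$.

Finally, suppose that each row is stored with its own scale factor.

*Theorem 4:* Consider the batch algorithm with $C=\operatorname{diag}(C^{(1)},0)$, where $C^{(1)}$ is $r\times r$ and positive definite, and $\gamma\|C\|\le1/4$. Take $U=I$. Assume (A2), but multiply row $i$ of $E_t$ in (1) by the norm of row $i$ of $M_t'$. Let $\|X_0\|\le\sqrt2$ and $\operatorname{rank}X_0=r<p$. Let $y_t$ be a row of $Y_t$ that starts outside the row space of $X_0$.

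For all small $\varepsilon$, almost surely,

$$\limsup_{t\to\infty}\Big|\frac1t\log\|y_t\|-\frac{p-2r-2}{2}\,\varepsilon^2\Big|\le\kappa\varepsilon^3,$$

with $\kappa$ independent of $\varepsilon$. Hence the row decays exponentially if $p<2r+2$ and grows exponentially if $p>2r+2$.

*Proof:* See the Appendix. □

## IV. Examples

The numbers below are computed from the theorems, not from simulation.

*Example 1:* Take $C=\operatorname{diag}(1,0.7,0.7,0,0)$ and $\gamma=0.03$, as in [3, Simulation 3]. Run the batch algorithm from $\|M_0\|\le\sqrt2$, with four neurons in place of three. By (12), three squared singular values tend to one. The remaining one tends in law to $\chi_2^2/3$, which is exponential with mean $2/3$. It is the largest of the four with probability $e^{-3/2}\approx0.22$.

*Example 2:* Rounding can destroy the stability of a tracker at any precision. In exact arithmetic, Lemma 1a) shows that the bound $\|M_t\|\le\sqrt2$ is preserved by every input sequence with $\gamma\|x_t\|^2\le1/4$.

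Now run (1) as in part b) of the Main Theorem. Then switch to a constant input $x\in\ker C$ with $g=\gamma\|x\|^2\in(0,1/4]$. *The probability that the output diverges tends to*

$$\Pr\big(\chi^2_{p-r}>r(1+2/g)\big). \tag{19}$$

To prove this, put $w=M^Tx/\|x\|$. At the switch, $\|w\|^2\Rightarrow\chi^2_{p-r}/r$ by (12). Afterward,

$$w^+=(1+g-g\|w\|^2)w+O(\varepsilon).$$

Let $l=\sqrt{1+2/g}\ge3$, $\phi(s)=s|1+g-gs^2|$, and $0<\delta<1$. On $[l+\delta,\infty)$ we have $\phi(s)\ge(1+c)s$, which forces divergence for small $\varepsilon$.

On the other hand, $\phi\le5/4$ on $[0,1]$ and $\phi(s)<s$ on $(1,l)$. So $\max_{[0,l-\delta]}\phi<l-\delta$, and the ball $\|w\|\le l-\delta$ is invariant for small $\varepsilon$. Letting $\delta\to0$ gives (19).

For $r=1$, $p=11$, and $g=1/4$, this probability is about $0.53$.

## V. Conclusions

Under white rounding errors and the stated bounds on step size, initial norm, and time, the surplus weights of Oja's algorithm follow a leaky random walk. Its limiting variance is the reciprocal of the rank of the data. The leakage stops the drift familiar from LMS, but it leaves weights of order one, which can cause divergence when the data change. With dead inputs and row-scaled errors, the batch algorithm removes these weights when $p<2r+2$ and amplifies them when $p>2r+2$. We have not treated the critical case $p=2r+2$, undithered rounding, or the online algorithm beyond the horizon given by (11).

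## Appendix

*Proof of Lemma 1:* Put $K=M^TSM$ and $J=I-K$, so that $M'=MJ+SM$. For every real $\theta$,

$$M'^TM'-\theta I=J(M^TM-\theta I)J+2(1-\theta)K-(2-\theta)K^2+M^TS^2M. \tag{20}$$

For a), take $\theta=2$. Since $M^TS^2M\preceq2K$, we get $M'^TM'-2I\preceq JQJ$, where $Q=Q(M)$. Monotonicity of eigenvalues and $0\preceq J\preceq I$ give

$$P(M')\le\|JQJ\|_F^2\le\operatorname{tr}(JQ^2)=P(M)-\|S^{1/2}MQ\|_F^2.$$

For b), let $D=I-G$. Then $X'=(I+DS)X$ with $\|DS\|\le1/2$. This gives the statement on kernels and the upper bound on $s_i(X')$.

Since $\|K\|\le3/4$, the matrix $J$ is invertible, and for $0\le\theta\le1/4$ the last three terms of (20) have a positive semidefinite sum. By Sylvester's law of inertia, $X'^TX'$ has at least as many eigenvalues above $\theta$ as $X^TX$. This is the lower bound.

Finally, let $u=\operatorname{tr}(SD^2)$. Expanding $G'=(I+DS)G(I+SD)$ gives

$$\operatorname{tr}G'\le\operatorname{tr}G+2\operatorname{tr}(SD)-2u+\tfrac34u.$$

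Apply $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, to the eigenvalues of $S^{1/2}DS^{1/2}$. This gives

$$\log\det G'\ge\log\det G+2\operatorname{tr}(SD)-\tfrac12u.$$

Subtraction finishes the proof. □

*Proof of Lemma 2:* By (5), $V_t'^2\le V_tV_t'$, and Young's inequality, for $t<\sigma$,

$$\mathbb E[V_{t+1}^2\mid\mathcal F_t]\le(1-c_0\mu)V_t^2+\kappa\varepsilon^2(V_t+\varepsilon^2)\le(1-c_0\mu/2)V_t^2+\kappa\mu\rho^4.$$

This gives a). Also $V_{t+1}\le\bar v:=(\sqrt{V_t'}+\kappa_0\varepsilon)^2$, which gives c).

For b), let $h(v)=\cosh(a\sqrt v)$ with $a=\theta/\rho$ and $0<\theta\le1$. Its power series shows that $h,h',h''$ are positive and increasing, that $h'\le a^2h$, and that $vh''\le a^2h$. We have

$$(V_{t+1}-V_t')^2\le\kappa_0^2\varepsilon^2\bar v,\qquad h(\bar v)\le e^{\kappa_0}h(V_t'),\qquad a^2\varepsilon^2=\theta^2\mu.$$

Taylor's formula therefore gives $\mathbb E'h(V_{t+1})\le(1+\kappa\theta^2\mu)h(V_t')$. Choose $\theta$ so that $\kappa\theta^2\le c_0$.

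Convexity on $[0,V_t]$ gives $\mathbb E[h(V_t')\mid\mathcal F_t]\le(1-c_0\mu)h(V_t)+c_0\mu$. Hence $\mathbb E[h(V_{t+1})\mid\mathcal F_t]\le h(V_t)+2\mu$ for $t<\sigma$. By optional stopping, the probability in b) is at most $(h(V_0)+2\mu t)/h(v)$, which implies the claim. □

*Proof of Theorem 1:* Lemma 1b) gives $\ker X'=\ker X$, and (2) gives $Y'N=YN$. Since $0\preceq X^TSX\preceq I$,

$$\|Y'\|_F^2\le\|Y\|_F^2-\|S^{1/2}XY^T\|_F^2.$$

Subtract $\|Z\|_F^2$ and use $XY^T=G^{1/2}A^T$ to get (6).

Next, $X^+(N-B'L)=0$ and $(N-B'L)^T(N-B'L)=I+L^TL$. So $N^+$ is an orthonormal basis of $\ker X^+$. Expanding $(Y'+\varepsilon H)N^+$ gives (8). □

*Proof of Theorem 2:* We may assume $\nu>0$. In this proof put $S_t=\gamma C_t$. Let $\mathcal E_t$ be the event that $\|S_j^{1/2}M_{j-1}'\|\le7/8$ for $1\le j\le t$. It contains $\{t<\nu\}$ and is determined before $E_{t-1}$ is drawn. On it, $\|S_t^{1/2}M_t\|\le1$.

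For $t\ge1$, write $Q=Q(M'_{t-1})$, $P=P(M'_{t-1})$, and $D=M_t^TM_t-M_{t-1}'^TM_{t-1}'$. By (4), on $\mathcal E_t$,

$$\|S_t^{1/2}M_tQ(M_t)\|_F^2\ge\tfrac12\|S_t^{1/2}M_tQ\|_F^2-\|D\|_F^2.$$

Lemma 1a) and (4) then give

$$P(M_t')\le P+2\langle Q,D\rangle+2\|D\|_F^2-\tfrac12\|S_t^{1/2}M_tQ\|_F^2.$$

Average over $E_{t-1}$. The mean of $D$ is $n\varepsilon^2I$, and $\|D\|_F^2\le\kappa\varepsilon^2(1+\sqrt P)$. By (A2), the last squared norm has mean at least $\varepsilon^2\operatorname{tr}(S_t)P$. So the conditional mean of $P(M_t')$ is at most

$$(1-g\varepsilon^2/2)P+\kappa\varepsilon^2(1+\sqrt P)\le(1-g\varepsilon^2/4)P+\kappa\varepsilon^2/g,$$

where we used $g\le n/4$. Iteration gives $\mathbb E[P(M_t');\mathcal E_t]\le P(M_0)+\kappa g^{-2}$. The moment bound follows from $\|M_t\|^4\le\kappa(1+P(M_{t-1}'))$.

In the batch case, $V=S^{1/2}M$ obeys $V^+=V(I-V^TV)+SV+\varepsilon S^{1/2}E$. If $\|V\|\le1/\sqrt2$, then

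$$\|V^+\|\le\frac2{3\sqrt3}+\frac1{4\sqrt2}+\frac18<\frac1{\sqrt2}.$$

Hence $\nu=\infty$. □

*Proof of Theorem 3:* Put $u=(\xi,0)$ and $v=(0,\eta)$. Let $W'$ still be given by (2), and let $\mathbb E'$ now condition on $(\mathcal F_t,\xi_t)$. Then $W^+=W'+\varepsilon\tilde E$, where

$$\tilde E=\begin{bmatrix}\tilde F\\\tilde H\end{bmatrix}=U^TE+(I-WW^T)(uv^T+vu^T+\varepsilon vv^T)W.$$

Let $\sigma$ be as in Step 1. For a large $k$, let $\sigma_k$ be the earlier of $\sigma$ and the first time that $\|W_t\|>k$. Constants may depend on $k$, $\mu$, and the law of $\eta$.

Before $\sigma_k$, the error $\tilde E$ is bounded with mean $O(\varepsilon)$. So Steps 1 and 2 give $\Pr(\sigma=\sigma_k\le\tau/\varepsilon^2)\to0$ and

$$\mathbb E[d_t^2;t<\sigma_k]\le\kappa(\varepsilon^2+e^{-ct}),\qquad d_t:=\|I-G_t\|+\|A_t\|+\varepsilon. \tag{21}$$

Before $\sigma_k$, and for small $\varepsilon$, Lemma 1a) also applies to the full learning step with input $u+\varepsilon v$. With (4), this gives

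$$\mathbb E[1+P(W^+)\mid\mathcal F_t]\le(1+\kappa_1\varepsilon^2)(1+P(W)),$$

where $\kappa_1$ is independent of $k$. Therefore

$$\limsup_{\varepsilon\to0}\Pr(\sigma_k\le\tau/\varepsilon^2)\le\frac{e^{\kappa_1\tau}(1+P(W_0))}{(k^2-2)^2}. \tag{22}$$

Now $u^TWN=0$ and $(I-WW^T)u=((I-G)\xi,-AG^{1/2}\xi)=O(d)$. It follows that

$$\tilde FN=FN+O(d),\quad \tilde HN=HN+O(d),\quad \mathbb E'\tilde HN=\varepsilon\beta(I-ZZ^T)Z+O(\varepsilon d).$$

Apply (7) and (8) with $\tilde F,\tilde H$. We have $L=\varepsilon FN+O(\varepsilon d)$ and $\mathbb E'L=O(\varepsilon^2)$. Also $\mathbb E'\tilde HB'FN=0$, because $F$ is uncorrelated with $H$ and is centered given $\eta$. Writing $\psi$ for the drift in (18), we obtain

$$Z^+-Z=\varepsilon HN+\varepsilon^2\psi(Z)+\Theta,\qquad \Theta=O(\varepsilon d),\quad \mathbb E'\Theta=O(\varepsilon^2d).$$

By (21) and Doob's inequality, the partial sums of $\Theta$ up to $\sigma_k\wedge\tau/\varepsilon^2$ tend to zero uniformly, in probability.

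Freeze $N$ after $\sigma_k$. The martingale $\varepsilon\sum_jH_jN_j$ has jumps $O(\varepsilon)$ and conditional covariance $\varepsilon^2I$ per step. It therefore converges to $\mathcal B$ in slow time [17, Thm. 7.1.4].

Replace $\psi$ outside $\|Z\|\le k$ by a bounded Lipschitz function. By Gronwall's inequality, the solution of the resulting integral equation depends continuously on its driving path in the uniform norm. This proves convergence to the truncated equation up to $\sigma_k$.

Equation (18) does not explode, since $\langle Z,\psi(Z)\rangle\le\beta\|Z\|_F^2$. Let $k\to\infty$ using (22), and combine the result with (3) and (21). □

*Proof of Theorem 4:* Constants may depend on $\mu$ and $M_0$. The block $X$ is autonomous, and its errors are centered and bounded before $\sigma$. Step 1, which does not need $S$ to be diagonal, and Lemma 2c) give $\sigma=\infty$ and $G_t'=I+O(\varepsilon)$ for all large $t$.

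Let $\vartheta_t$ be the angle between $y_t$ and $\ker X_t$, so that $\vartheta_0<\pi/2$. By (6), applied to one row, learning multiplies $\tan\vartheta$ by at most $1-c$. Rounding changes $\vartheta$ by $O(\varepsilon)$. For small $\varepsilon$, induction gives

$$\vartheta_t\le\max\{\vartheta_0,\pi/4\},\qquad \vartheta_{t+1}\le(1-c)\vartheta_t+\kappa\varepsilon.$$

Thus $\vartheta_t=O(\varepsilon)$ for all large $t$.

For such $t$, put $z=yN\ne0$ and $u=z/\|z\|$. Let $h$ be the corresponding row of the unscaled $E_t$. Then $\|y'\|=\|z\|(1+O(\varepsilon^2))$ and $y'B'=O(\varepsilon\|z\|)$. Expanding (8) as in (16) gives

$$z^+/\|z\|=(u+\varepsilon hN+w)T,\qquad w=O(\varepsilon^2),\quad \mathbb E'w=O(\varepsilon^3).$$

The rows of $X'$ have norms $1+O(\varepsilon)$, so $\mathbb E'L^TL=r\varepsilon^2I+O(\varepsilon^3)$. Moreover,

$$\log\frac{\|z^+\|^2}{\|z\|^2}=2\varepsilon hNu^T+2wu^T+\varepsilon^2\|hN\|^2-\|Lu^T\|^2-2\varepsilon^2(hNu^T)^2+O(\varepsilon^3).$$

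The conditional mean is $(q-r-2)\varepsilon^2+O(\varepsilon^3)$, and $q-r-2=p-2r-2$. The ratio $\|y_t\|/\|z_t\|$ is bounded. The strong law for bounded martingale differences finishes the proof. □
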